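# Toeplitz and Wigner Statistics of Transition Amplitudes in the Dilute Two-Body Random Interaction Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of transition amplitudes between the compound states in an energy window of width $\Delta$ is studied for $n$ fermions with a random two-body interaction. The number of orbitals tends to infinity before $n$ does, and their energies have a bounded density on a bounded interval. The transition operator is an independent Gaussian one-body operator, and the window surrounds a typical eigenvalue. It is proved, at every fixed nonzero interaction strength, that the spectrum of this matrix follows the law of random Toeplitz matrices when $1/\log n\ll\Delta\ll1$. It follows the Wigner semicircle when $n^{-c}\le\Delta\ll1/\log n$, for some $c>0$. The main step shows that, in the same limit, the time-independent Hamiltonian is a fast scrambler: its time-averaged out-of-time-order correlator at infinite temperature decays on the scale $\log n$. This follows from an exact form of the golden rule.

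## 1. Introduction

Statistical calculations of weak-interaction effects in compound nuclei treat the matrix elements between chaotic states as independent random numbers. Yet a two-body Hamiltonian has far fewer parameters than there are such elements. Flambaum, Gribakin and Izrailev [1] examined the consequences in the Two-Body Random Interaction Model (TBRIM). They found correlations within the eigenvectors which strongly affect the mean square amplitude. They also searched for pair correlations between different amplitudes and found none. This leaves open whether the amplitudes, taken together, behave as a random matrix.

The same question is now central to the theory of eigenstate thermalization. Products of amplitudes around closed loops cannot always be neglected, since they determine out-of-time-order correlators [2]. A standard test is to restrict the operator to an energy window and compare its spectrum with the semicircle. Numerical work on spin chains finds agreement only in windows much narrower than the inverse relaxation time [3], and transport gives an upper bound on their width [4]. Random-matrix statistics has been derived under the assumption of a Haar-random eigenbasis [5]. How narrow the window must be for a few-body Hamiltonian is described as open in [6].

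In this paper we answer the question for the TBRIM in the dilute limit [7], with an independent random transition operator as in [8], and for windows around typical eigenvalues. The critical width is of order $1/\log n$ in single-particle units. Below it, down to a small negative power of $n$, the semicircle holds. Above it there is a second universal law, which depends neither on the interaction strength nor on the orbital density. It is the law found in [9] for random Toeplitz matrices, whose entries are constant along each diagonal.

The scale $\log n$ is the scrambling time. Logarithmic scrambling was proposed for black holes and studied in models with time-dependent random couplings [10]. For time-independent random Hamiltonians there are rigorous lower bounds on this time [11]. We also need the upper bound, for which we know of no published proof in a time-independent two-body ensemble. Two ideas from physics guide the argument. Operator growth resembles an epidemic [12], and operators separated by more than the scrambling time should become freely independent [13].

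Section 2 states the results, and Sec. 3 constructs the dilute limit. In Sec. 4 we derive an exact golden rule and prove fast scrambling. Section 5 treats the mean square amplitude and Sec. 6 the higher correlations. The spectrum of the matrix of amplitudes is obtained in Sec. 7.

## 2. Transition amplitudes in a narrow energy window

Consider $n\ge2$ fermions on $m$ orbitals, with

$$H=\sum_\alpha\epsilon_\alpha a_\alpha^\dagger a_\alpha+\lambda\sum_{\alpha<\beta,\ \gamma<\delta}V_{\alpha\beta\gamma\delta}\,a_\alpha^\dagger a_\beta^\dagger a_\delta a_\gamma,\qquad \hat M=\sum_{\alpha\beta}M_{\alpha\beta}a_\alpha^\dagger a_\beta. \tag{1}$$

The energies $\epsilon_\alpha\in[-1,1]$ are deterministic. As $m\to\infty$, their empirical distribution converges to a law with bounded density $\rho$. Equidistant orbitals are an example. The matrices $V$ and $M$ are independent GOE matrices of sizes $\binom m2$ and $m$, each with off-diagonal variance equal to the inverse of its size.

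We put $\lambda=J/\sqrt{n-1}$, with any fixed $J>0$. The two terms of $H$ then have spectral widths of the same order. We write $\operatorname{tr}$ for the normalized trace on the $n$-particle space, $u_t=e^{-itH}$, and $x(t)=u_t^*xu_t$.

The size of the amplitudes is fixed by equations of Sachdev–Ye type [14]:

$$\dot G_\epsilon=-i\epsilon G_\epsilon-\Sigma*G_\epsilon,\quad G_\epsilon(0)=1,\quad G=\int G_\epsilon\,\rho(\epsilon)\,d\epsilon,\quad \Sigma=J^2|G|^2G. \tag{2}$$

Convolutions in time run over $[0,t]$, and $G(-t)=\overline{G(t)}$. We show in Sec. 5 that $\sigma^2=\int_{\mathbb R}|G|^2dt$ is finite.

Choose an eigenvalue of $H$ uniformly at random. Place a window $[E,E+\Delta]$ around it with a uniformly random offset. If the window contains $N_\Delta$ eigenstates $|a\rangle$, define the $N_\Delta\times N_\Delta$ matrix

$$X_{ab}=\Big(\frac{2\pi}{\sigma^2n\Delta}\Big)^{1/2}\langle a|\hat M|b\rangle .$$

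The Toeplitz law $\gamma_T$ is the limiting spectral law, with variance one, of symmetric Toeplitz matrices with independent identically distributed diagonals. By Eq. (3.5) of Bryc, Dembo and Jiang [9], its $k$-th moment is the sum, over all pairings $\varpi$ of $\{1,\dots,k\}$, of

$$\operatorname{vol}(\varpi)=\int\prod_{l=1}^k\mathbf 1_{[0,1]}\Big(x+\sum_{\{a,b\}\in\varpi,\ a\le l<b}\omega_{ab}\Big)\,dx\,d\omega . \tag{3}$$

Non-crossing pairings have volume one. Their sum alone gives the moments of the semicircle law $\gamma_W$. The fourth moments of $\gamma_T$ and $\gamma_W$ are $8/3$ and $2$, and $\gamma_T$ has unbounded support.

**Theorem 1.** *In the model above there is $c=c(\rho,J)>0$ with the following property. Let $\Delta=\Delta_n\to0$, and suppose that either*

*(a) $\Delta\log n\to\infty$, in which case put $\gamma=\gamma_T$; or*

*(b) $\Delta\log n\to0$ and $\Delta\ge n^{-c}$, in which case put $\gamma=\gamma_W$.*

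*Then for every $k\ge1$,*

$$\lim_{n\to\infty}\limsup_{m\to\infty}\ \mathbb E\,\Big|\frac1{N_\Delta}\operatorname{Tr}X^k-\int x^kd\gamma\Big|=0 .$$

Both laws are determined by their moments. Hence the eigenvalue distribution of a single window converges to $\gamma$ in probability, in this order of limits.

To describe scrambling, take an independent copy $\hat M'$ of $\hat M$ and put

$$F_n(t)=\lim_{m\to\infty}n^{-2}\,\mathbb E\operatorname{tr}\big(\hat M(t)\hat M'\hat M(t)\hat M'\big).$$

**Theorem 2.** *This limit exists and lies in $[0,1]$. For all $n\ge2$, all real $t$ and all $T>0$,*

$$F_n(t)\ge1-\frac{e^{4J|t|}}n,\qquad \frac1T\int_0^TF_n(t)\,dt\le C_J\Big(\frac{\log n}T\Big)^{1/4}.$$

*The constant depends only on $J$. Here the limiting law of the orbital energies may be any probability law on $[-1,1]$.*

## 3. Structure of the model in the dilute limit

The limit $m\to\infty$ is described by heaps, as it is for interacting spins of large dimension [15]. The resulting algebra is a graph product [16]. We construct it directly.

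A *letter* is a set $e\subset\{1,\dots,n\}$ with one or two elements. A *heap* is a word in these letters, where neighbouring disjoint letters may be interchanged. Picture $n$ horizontal lines, with each letter attached to the lines it contains. The letters cut the lines into segments, and each segment carries an energy variable. Let

$$\mathcal F=\bigoplus_{\text{heaps }w}L^2\big(\rho^{\otimes\,\text{segments of }w}\big),$$

and let $\Omega$ be the function $1$ on the empty heap. We use the following operators.

- The isometry $\ell_e$ attaches $e$ at the left. The function is unchanged, so it does not depend on the new leftmost energies. The adjoint removes a leftmost $e$ and integrates out those energies. It gives zero if no such letter can be removed.
- The operator $h_i$ multiplies by the leftmost energy on line $i$.
- The operators $r_e$ and $h_i'$ do the same at the right.
- The projection $Q_i$ selects heaps with no letter on line $i$ and averages over the energy of that line. Put $Q_e=\prod_{i\in e}Q_i$.

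From the definitions, each of $\ell_e,\ell_e^*,h_i$ commutes with each of $r_f,r_f^*,h_j'$, except that

$$[\ell_e^*,r_e]=[r_e^*,\ell_e]=Q_e. \tag{4}$$

Let $\mathcal M$ be the von Neumann algebra generated by the $h_i$ and the $s_e=\ell_e+\ell_e^*$. By (4), these generators commute with all their mirror images, and each agrees with its own mirror image on $\Omega$. Induction on the length of a heap shows that $\Omega$ is cyclic for both families. Hence $\tau(x)=\langle\Omega,x\Omega\rangle$ is a faithful trace, $\mathcal F=L^2(\mathcal M,\tau)$, and the mirror operators are right multiplications.

We identify $x$ with $x\Omega$. We write $\|\cdot\|_2$ for the norm in $\mathcal F$ and $\|\cdot\|$ for the operator norm. The projection $Q_i$ is the conditional expectation onto the algebra $\mathcal N_i$ generated by the operators not involving particle $i$.

Put $V_{ij}=s_{\{i,j\}}$ and $M_i=s_{\{i\}}$. The limits of (1), denoted by the same symbols, are

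$$H=\sum_ih_i+\lambda\sum_{i<j}V_{ij},\qquad\hat M=\sum_iM_i .$$

When $\hat M'$ is needed, we add a second family of one-particle letters.

**Lemma 1.** *Fix $n$. As $m\to\infty$, the normalized trace of any word in $H,\hat M,\hat M'$ converges in mean to $\tau$ of that word. The word may also contain bounded functions of $H$ which are continuous almost everywhere for the limiting spectral law.*

*Proof.* Apply Wick's theorem and let the word act on a basis state. At the first member of a contracted pair, a set $B$ of one or two occupied orbitals is replaced by a set $A$. At the second member, the GOE covariance requires this move to be undone or repeated.

The normalizations turn the sums over the initial state and the sets $A$ into averages over independent uniform choices. The number of choices of the sets $B$ is bounded independently of $m$. With error $O(1/m)$, all orbitals drawn are therefore distinct. Their energies become independent with law $\rho$.

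Repeated moves then contribute nothing. Consider the repeated pair opened last. It creates each orbital of its set $A$ twice. No repeated pair removes such an orbital, because their sets $B$ were all chosen before it was drawn. Undone moves have no net effect, so the initial state is not recovered.

Now label the particles. A move can be undone exactly when it is the latest remaining move of each of its particles. When all moves are undone, the initial state returns with sign $+1$. These are the rules for $\ell_e$ and $\ell_e^*$, so the means converge.

In a product of two traces, a contraction joining them requires an orbital drawn in one to be occupied in the other. Thus the variances tend to zero. The last assertion follows by polynomial approximation and Hölder's inequality for $\mathbb E\operatorname{tr}$, since the limiting $H$ is bounded. ∎

From now on we work in $\mathcal M$. Say that an operator *avoids* $e$ if it belongs to the algebra generated without $s_e$. A vector avoids $e$ if its heaps contain no letter $e$. For such an operator,

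$$\ell_e^*x\ell_e=Q_e(x). \tag{5}$$

Indeed, $Q_ex\ell_e=\ell_e^*xQ_e=0$, so by (4) the left side commutes with all right multiplications. It sends $\Omega$ to $\ell_e^*r_ex\Omega=Q_ex\Omega$. In particular, if $x,x_1,x_2$ avoid $\{i\}$, then

$$\tau(x_1M_ixM_ix_2)=\tau(x_1Q_i(x)x_2). \tag{6}$$

By continuity, $x$ in (6) may be any vector avoiding $\{i\}$.

Let $H^{(i)}$ be the Hamiltonian with particle $i$ removed, and define $H^{(ij)}$ likewise. For fixed $i$ put

$$A=H^{(i)}+h_i,\qquad L=\lambda\sum_{j\ne i}\ell_{ij},\qquad\Phi=\lambda^2\sum_{j\ne i}Q_{ij},$$

so that $H=A+L+L^*$. Let $\mathcal B_i$ be generated by $\mathcal N_i$ and $h_i$. Its elements do not change the letters on line $i$, so (5) gives $L^*xL=\Phi x$ for $x\in\mathcal B_i$. In particular $\|L\|=J$.

For $z=E+i\eta$ with $\eta>0$, put $R=(H-z)^{-1}$ and $\psi=R\Omega$. Let $g$ be the conditional expectation of $R$ onto $\mathcal B_i$.

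**Lemma 2.** *For all $\eta>0$,*

$$g=(A-z-\Phi g)^{-1},\qquad\psi=g(\Omega-L\psi). \tag{7}$$

*Proof.* For large $\eta$, the first equation has a solution of small norm in $\mathcal B_i$, by contraction. For this solution,

$$H-z=(1+L^*g)\,g^{-1}(1+gL).$$

Since $L^*g\Omega=0$, the second equation follows. The vector $gL\psi$ has a letter on line $i$, so the solution is the conditional expectation of $R$. Both identities extend analytically to $\eta>0$. ∎

The first equation in (7) is the operator-valued semicircle equation [17]. With $W=\eta+\Phi\operatorname{Im}g$, it gives

$$\operatorname{Im}g=g^*Wg=gWg^*. \tag{8}$$

The first two estimates below are forms of Wegner's estimate and Kato smoothness [18].

**Lemma 3.** *Put $\kappa=2\pi\|\rho\|_\infty$. For functions $\phi\ge0$ and $\mathcal F$-valued functions $b\in L^1\cap L^2$,*

$$Q_i(\phi(H))\le\|\rho\|_\infty\int\phi, \tag{9}$$

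$$\Big\|\int u_t^*\ell_i\,b(t)\,dt\Big\|_2^2\le\kappa\int\|b(t)\|_2^2\,dt. \tag{10}$$

*If $H'$ is $H^{(1)}$ or $H^{(12)}$, and $\eta\le1\le\Lambda$, then*

$$\int\tau\big(\operatorname{Im}R\ \mathbf 1_{|H'-E|>\Lambda}\big)\,dE\le C_J/\Lambda. \tag{11}$$

*The last bound does not require $\rho$ to be a density.*

*Proof.* By (7), $Q_iR=\int(\epsilon+B)^{-1}\rho(\epsilon)\,d\epsilon$, where $B=H^{(i)}-z-\Phi g$ has imaginary part at most $-\eta$. The operator $\operatorname{Im}(\epsilon+B)^{-1}$ is positive, and its integral over $\mathbb R$ is $\pi$. Thus $\operatorname{Im}Q_iR\le\pi\|\rho\|_\infty$, and Stieltjes inversion gives (9).

By (5), the left side of (10) is $\iint\langle b(s),Q_i(u_{s-t})b(t)\rangle\,ds\,dt$. Now use (9) and Plancherel's theorem.

Finally, $\|H-H'\|\le2+4J$ and $R=(H'-z)^{-1}(1-(H-H')R)$. If $\chi$ is the projection in (11), the integrand is

$$\eta\|\chi R\|_2^2\le2\eta\|\chi(H'-z)^{-1}\|_2^2+C_J\Lambda^{-2}\eta\|R\|_2^2 .$$

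Its integral is at most $4\eta/\Lambda+\pi C_J/\Lambda^2$. ∎

## 4. Spreading of correlations by the two-body interaction

By Lemma 1, Eq. (6) and the symmetry between particles,

$$F_n(t)=\frac1n\sum_j\|Q_jM_2(t)\|_2^2=\frac{n-1}n\,\|Q_1M_2(t)\|_2^2. \tag{12}$$

Here $Q_2M_2(t)=0$, because $M_2(t)$ always contains the letter $\{2\}$.

We begin with the lower bound in Theorem 2. Put $y=M_2(t)$ and $b_j=\|(1-Q_j)y\|_2$. Commutation with $H$ is self-adjoint on $\mathcal F$, and commutation with $H^{(j)}+h_j$ preserves $\mathcal N_j$. Therefore

$$\frac d{dt}b_j^2=2\operatorname{Re}\Big\langle(1-Q_j)y,\ i\lambda\sum_{k\ne j}[V_{jk},Q_jy]\Big\rangle .$$

The commutator equals $(\ell_{jk}-r_{jk})Q_j(1-Q_k)y$. These vectors are orthogonal for different $k$ and have norms at most $2b_k$. By Cauchy–Schwarz, $|\frac d{dt}\sum b_j^2|\le4J\sum b_j^2$. The sum equals one at $t=0$, so

$$\sum_jb_j^2\le e^{4J|t|},\qquad\|(1-Q_1)M_2(t)\|_2^2\le\frac{e^{4J|t|}}{n-1}. \tag{13}$$

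This proves the lower bound.

For the upper bound we run the averaging process [19] along a heap. Assign to each heap probability vectors $p_1,\dots,p_n$ on $\{1,\dots,n\}$. For the empty heap, $p_i$ is the point mass $\mathbf 1_i$. Attaching $\{i,j\}$ at the left replaces both $p_i$ and $p_j$ by $p_{ij}=(p_i+p_j)/2$. One-particle letters change nothing. This is well defined, because disjoint averagings commute.

Two properties are immediate. The vector $n^{-1}\sum_ip_i$ is uniform. Also, $p_1(2)>0$ exactly when a leftward path, changing lines only at letters, joins the right end of line 2 to the left end of line 1.

Let $\Pi$ project onto the heaps with $p_1(2)=0$, and put $q(t)=\|\Pi u_t\|_2^2$. Since $H$ is real on $\mathcal F$, the function $q$ is even. If $x$ and $y$ avoid $\{2\}$, then

$$Q_1(xM_2y)=Q_1\big((\Pi x)M_2y\big). \tag{14}$$

To see this, consider heaps with exactly one letter $\{2\}$. Let $\Pi'$ select those with no leftward path from that letter to the left end of line 1. On these heaps $Q_1=Q_1\Pi'$. Right multiplication by $y$ does not change such paths, so it commutes with $\Pi'$. Finally, $\Pi'(xM_2)=(\Pi x)M_2$.

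Equations (12) and (14) give $F_n(t)\le q(t)$. To estimate $q$, we regard functions of the $p_i$ as multiplication operators on $\mathcal F$.

**Proposition 4 (exact golden rule).** *Put $D_{ij}=Q_{ij}(\operatorname{Im}R)\ge0$. For every bounded function $S$ of a probability vector,*

$$\eta\,\big\langle\psi,[S(p_i)-S(\mathbf 1_i)]\psi\big\rangle=\lambda^2\sum_{j\ne i}\big\langle\psi,D_{ij}\,[S(p_{ij})-S(p_i)]\psi\big\rangle. \tag{15}$$

*Proof.* Letters not containing $i$ leave $p_i$ unchanged when attached or removed at the left. Hence $S(p_i)$ commutes with $\mathcal B_i$, and $D_{ij}$ commutes with all functions of $(p_i,p_j)$. By (7) and (8),

$$\langle\psi,WS(p_i)\psi\rangle=\big\langle\Omega-L\psi,\ (\operatorname{Im}g)\,S(p_i)(\Omega-L\psi)\big\rangle .$$

The cross terms vanish, because $L\psi$ has a letter on line $i$. The term containing $\Omega$ twice equals $S(\mathbf 1_i)\tau(\operatorname{Im}R)=S(\mathbf 1_i)\eta\|\psi\|_2^2$. Since $S(p_i)\ell_{ij}=\ell_{ij}S(p_{ij})$, Eq. (5) turns the remaining term into $\lambda^2\sum_j\langle\psi,D_{ij}S(p_{ij})\psi\rangle$. On the left, insert $W=\eta+\lambda^2\sum_jD_{ij}$. ∎

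Equation (15) has the form of a Laplace-transformed master equation with collision rates $2\lambda^2D_{ij}$. It holds without any weak-coupling approximation. This lets us use the classical entropy argument for the averaging process [19].

**Proposition 5.** *For all $T>0$,*

$$\frac1T\int_0^Tq(t)\,dt\le C_J\Big(\frac{\log n}T\Big)^{1/4}. \tag{16}$$

*Proof.* We may assume $T>2\log n$. Put $\eta=1/T$. For operators $Y$, possibly depending on $E$, define the normalized average

$$\langle Y\rangle=\frac\eta\pi\int\langle\psi,Y\psi\rangle\,dE .$$

By Plancherel's theorem, $\langle\Pi\rangle=2\eta\int_0^\infty e^{-2\eta t}q(t)\,dt$. It suffices to bound this number.

Let $d_{ij}$ be the total variation distance between $p_i$ and $p_j$. The number of zero entries of $p_1$ is at most $n$ times its distance from the uniform vector. Since that vector is $n^{-1}\sum_jp_j$, this number is at most $\sum_{j\ne1}d_{1j}$. By symmetry,

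$$\langle\Pi\rangle\le\langle d_{12}\rangle .$$

Take for $S$ the Shannon entropy, so that $0\le S\le\log n$ and $S(\mathbf 1_i)=0$. Pinsker's inequality gives $2S(p_{ij})-S(p_i)-S(p_j)\ge d_{ij}^2$. Sum (15) over $i$ and integrate over $E$. With $D=D_{12}$ we obtain

$$\langle D\,d_{12}^2\rangle\le2J^{-2}\eta\log n. \tag{17}$$

It remains to show that the rate $D$ is seldom small. Since $\eta RR^*=\operatorname{Im}R$ and $D$ is its conditional expectation,

$$\langle\mathbf 1_{D\le\Lambda^{-2}}\rangle=\frac1\pi\int\tau\big(D\,\mathbf 1_{D\le\Lambda^{-2}}\big)\,dE .$$

Split the trace using $\chi=\mathbf 1_{|H^{(12)}-E|>\Lambda}$. The part containing $1-\chi$ has integral at most $2\Lambda\cdot\Lambda^{-2}$. The other part is at most $\tau(D\chi)=\tau((\operatorname{Im}R)\chi)$, to which (11) applies. So the whole expression is at most $C_J/\Lambda$.

The operators $D$ and $d_{12}$ commute. By (17) and Cauchy–Schwarz,

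$$\langle d_{12}\rangle\le C_J/\Lambda+\Lambda\langle D\,d_{12}^2\rangle^{1/2}\le C_J\big(\Lambda^{-1}+\Lambda\sqrt{\eta\log n}\,\big).$$

Choose $\Lambda=(\eta\log n)^{-1/4}$. ∎

This completes the proof of Theorem 2.

## 5. Mean square of the transition amplitudes

The mean square amplitude is governed by $n^{-1}\sum_jQ_ju_t$. We must control this operator well beyond the scrambling time.

Write $\tilde x(z)=i\int_0^\infty e^{izt}x(t)\,dt$. This transform sends $u_t$ to $R$, and it sends (2) to $\tilde G_\epsilon=(\epsilon-z-\tilde\Sigma)^{-1}$.

**Lemma 6.** *Equations (2) have a unique bounded solution. Each $G_\epsilon$ is the Fourier transform of a probability measure, and $\int_0^\infty e^{at}|G(t)|\,dt<\infty$ for some $a>0$.*

*Proof.* Suppose $G(t)=\int e^{-itx}d\mu(x)$ for a probability measure $\mu$. Then $\tilde\Sigma$ is the Stieltjes transform of $J^2\mu*\mu*\check\mu$, where $\check\mu$ is the reflection of $\mu$. Hence $(\epsilon-z-\tilde\Sigma)^{-1}$ is the Stieltjes transform of a probability measure. Iteration of (2) thus stays among such Fourier transforms, which are bounded by one. The usual Volterra estimate gives locally uniform convergence and uniqueness.

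As in Lemma 3, $\operatorname{Im}\tilde G\le\pi\|\rho\|_\infty$. So $\mu$ has a bounded density, $G\in L^2$, $G(t)\to0$, and $\Sigma\in L^1$. In particular $\tilde\Sigma$ is continuous up to the real axis.

Let $U\subset\mathbb R$ be the nonempty open set where $\operatorname{Im}\tilde\Sigma>0$. The density of $\mu$ is positive on $U$. The density of $\mu*\check\mu$ is continuous and positive on some interval $I$ around zero. Therefore $U+I\subset U$, which forces $U=\mathbb R$.

It follows that $1-(\epsilon+i-\tilde\Sigma)/(z+i)$ has no zero in the closed upper half-plane. By Wiener's lemma for $L^1(0,\infty)$ and continuity of inversion,

$$K=\sup_{|\epsilon|\le1}\int_0^\infty|G_\epsilon|\,dt<\infty .$$

Choose $t_0$ so that $J^2|G|^2\le1/(32K^2)$ for $t\ge t_0$. Then choose $a>0$ with $a+(e^{at_0}-1)\|\Sigma\|_1\le1/(2K)$. The function $y_\epsilon=e^{at}G_\epsilon$ satisfies

$$y_\epsilon=G_\epsilon+G_\epsilon*\big(ay_\epsilon-((e^{at}-1)\Sigma)*y_\epsilon\big).$$

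Thus $N(s)=\sup_\epsilon\int_0^s|y_\epsilon|\,dt$ obeys $N\le2K+N^2/(16K)$. It is continuous and starts at zero, so it never reaches $4K$. ∎

Take $i=1$, and let $g_t$ be the conditional expectation of $u_t$ onto $\mathcal B_1$. Put $u_t'=e^{-itH^{(1)}}$ and $g_t^0=G_{h_1}(t)u_t'$. Define the even functions

$$\delta_1(t)=\|g_t-g_t^0\|_2,\qquad\delta_2(t)=\Big\|\frac1n\sum_jQ_ju_t-|G(t)|^2u_t\Big\|_2 .$$

Note that $\|Q_1u_t-G(t)u_t'\|_2\le\delta_1(t)$.

**Proposition 7.** *There is $c=c(\rho,J)>0$ such that*

$$\int_0^{n^{2c}}(\delta_1+\delta_2)\,dt\to0\qquad(n\to\infty). \tag{18}$$

*Proof.* (i) *Reduction to one particle.* Let $t\ge0$ and $y_j=Q_j(u_t)u_t^*$. Then $Q_jy_j=Q_j(u_t)Q_j(u_t)^*$ is within $2\delta_1$ of $|G|^2$.

By (6), $y_1$ is the projection of $M_1M_1(-t)$ onto the vectors avoiding $\{1\}$. This projection and multiplication by $M_1$ both commute with $Q_2$. Since $\|M_1\|\le2$, Eq. (13) gives

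$$|\langle(1-Q_1)y_1,(1-Q_2)y_2\rangle|\le\|(1-Q_2)y_1\|_2\,\|(1-Q_1)y_2\|_2\le\frac{4e^{4Jt}}{n-1}.$$

Averaging over $j$, we find

$$\delta_2\le2\delta_1+3e^{2Jt}n^{-1/2}. \tag{19}$$

(ii) *Short times.* Equations (7) and (2) give

$$\dot g=-iAg-(\Phi g)*g,\qquad\dot g^0=-iAg^0-(\Sigma u')*g^0 .$$

Also $\Phi g_t=J^2Q_1\big((n-1)^{-1}\sum_{j\ne1}Q_ju_t\big)$. Hence

$$\|\Phi g_t-\Sigma(t)u_t'\|_2\le J^2(2/n+\delta_2+\delta_1)\le J^2(3\delta_1+5e^{2Jt}n^{-1/2}).$$

Use Duhamel's formula with $\|g_t\|\le1$ and $|\Sigma|\le J^2$. It yields

$$\delta_1(t)\le J^2\int_0^t\!\!\int_0^s\big(4\delta_1(r)+5e^{2Jr}n^{-1/2}\big)\,dr\,ds .$$

The finite number $B=\sup_te^{-3Jt}\delta_1(t)$ therefore satisfies $9B\le4B+5n^{-1/2}$. So

$$\delta_1\le e^{3Jt}n^{-1/2},\qquad\delta_2\le5e^{3Jt}n^{-1/2}. \tag{20}$$

Put $\theta_t=\Phi g_t^0-\Sigma(t)u_t'$. The estimates above give $\|\theta_t\|_2\le9J^2e^{3Jt}n^{-1/2}$. The definition gives $\|\theta_t\|_2\le2J^2|G(t)|$. Use the first bound up to $t_1=(\log n)/(12J)$ and the second afterwards. By Lemma 6, for some $c_1>0$,

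$$\int_0^\infty\|\theta_t\|_2^2\,dt\le Cn^{-2c_1}. \tag{21}$$

(iii) *Long times.* We show that (7) is stable with only a polynomial loss in $1/\eta$. Let $g,g^0,\theta$ now denote the transforms at $z=E+i\eta$, with $\eta\le1$. Then

$$g^0=\big(A-z-\tilde\Sigma(z-H^{(1)})\big)^{-1},\qquad\tilde\Sigma(z-H^{(1)})=\Phi g^0-\theta .$$

Put $d=g-g^0$ and $b=\Phi d+\theta$, so that $d=g^0bg$. Put $v=\operatorname{Im}g$ and $v_0=\operatorname{Im}g^0$. We have $v_0=g^0W_0g^{0*}$, where

$$W_0=\eta+\Phi v_0-\operatorname{Im}\theta\ge\eta .$$

For $Y=d^*v_0^{-1}d=g^*b^*W_0^{-1}bg$, Eq. (8) gives

$$\tau(WY)=\tau(v\,b^*W_0^{-1}b).$$

Replace $b$ by $\Phi d$ and $W_0$ by $\eta+\Phi v_0$ on the right. Since $\|b\|,\|\Phi d\|\le2J^2/\eta$, the error is at most $C\eta^{-4}\|v\|_2\|\theta\|_2$.

Next apply the completely positive map $\Phi$ to the positive matrix $\begin{pmatrix}v_0&d\\d^*&Y\end{pmatrix}$. Taking a Schur complement gives

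$$(\Phi d)^*(\eta+\Phi v_0)^{-1}\Phi d\le\Phi Y .$$

Moreover $\tau(v\,\Phi Y)=\tau((W-\eta)Y)$, and $v_0^{-1}\ge\eta$. Together these give

$$\eta^2\|d\|_2^2\le\eta\,\tau(Y)\le C\eta^{-4}\|v\|_2\|\theta\|_2 .$$

Integrate over $E$, using $\int\|v\|_2^2\,dE\le\pi/\eta$, Plancherel's theorem and (21). With $\eta=1/T$ we obtain $\int_0^T\delta_1^2\,dt\le CT^7n^{-c_1}$. Hence $\int_0^T\delta_1\,dt\le CT^4n^{-c_1/2}$.

Take $c=c_1/20$ and $T=n^{2c}$. For $\delta_2$, use (20) up to $t_1$ and $\delta_2\le\delta_1+2|G|$ afterwards. ∎

This is the constant $c$ of Theorem 1. From now on we assume (a) or (b) of that theorem and put $T=1/\Delta$. In both cases $T\to\infty$, and $T\le n^c$ for large $n$. For a function $\phi$, write $\phi_E=\phi((H-E)/\Delta)$.

The next lemma says that the level density is flat within a typical window.

**Lemma 8.** *If $\phi\in L^1$ and $\int\phi=0$, then $\Delta^{-1}\int|\tau(\phi_E)|\,dE\to0$.*

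*Proof.* The expression is at most $\|\phi\|_1$. By density we may assume $\phi(x)=\int\hat\phi(s)e^{isx}ds$, with $\hat\phi\in C_c^\infty$ and $\hat\phi(0)=0$. Then

$$\int\|\Delta^{-1}Q_1\phi_E\|_2^2\,dE=2\pi\int|\hat\phi(\Delta t)|^2\,\|Q_1u_t\|_2^2\,dt\to0,$$

by $\|Q_1u_t\|_2^2\le|G|+\delta_1$, Lemma 6 and (18). Thus the part of the trace containing $\mathbf 1_{|H^{(1)}-E|\le\Lambda}$ contributes $\sqrt\Lambda\,o(1)$. Since $\Delta^{-1}|\phi_E|\le C\operatorname{Im}R(E+i\Delta)$, the remainder is at most $C/\Lambda$ by (11). Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

## 6. Correlations of higher order

A window of width $\Delta$ probes the transition operator over times of order $T$. Define

$$\xi(s)=\sqrt{T/n}\ \hat M(Ts),\qquad\xi[f]=\int f(s)\xi(s)\,ds .$$

This field becomes a classical white noise in case (a), and a free white noise in case (b).

**Theorem 3.** *Assume (a) or (b) of Theorem 1. Let $f_1,\dots,f_k$ be bounded functions with compact support. Then, as $n\to\infty$,*

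$$\tau\big(\xi[f_1]\cdots\xi[f_k]\,y\big)=\tau(y)\sum_\varpi\prod_{\{a,b\}\in\varpi}\sigma^2\!\int f_af_b+o(1), \tag{22}$$

*uniformly over functions $y$ of $H$ with $\|y\|\le1$. The sum runs over all pairings in case (a), and over non-crossing pairings in case (b). The left side is bounded by $C_k\prod_a\|f_a\|_{L^2}$.*

*Proof.* Put $f^T(t)=T^{-1/2}f(t/T)$ and $Z_i(f)=\int f^T(t)M_i(t)\,dt$. Then $\xi[f]=n^{-1/2}\sum_iZ_i(f)$. Splitting $M_i=\ell_i+\ell_i^*$ and using (10), we get

$$\|Z_i(f)\|\le2\sqrt\kappa\,\|f\|_{L^2}.$$

Expand the product, as in the noncommutative central limit theorem [20]. A term vanishes if some particle occurs an odd number of times. At most $C_kn^{k/2}$ terms remain, which proves the stated bound. Up to $O(1/n)$, the result is a sum over pairings. Each pairing is averaged over the assignments of distinct particles to its pairs. We use three operations on these terms.

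(i) *Removal of a neighbouring pair.* By (6), a factor $Z_i(f)Z_i(f')$ may be replaced by

$$Y_i=\iint f^T(s)f'^T(t)\,u_s^*Q_i(u_{s-t})u_t\,ds\,dt .$$

These operators are uniformly bounded. With error $O(1/n)$ we may therefore average $i$ over all particles, including those already assigned. In the norm $\|\cdot\|_2$, this average differs from the scalar

$$\iint f^T(s)f'^T(t)\,|G(s-t)|^2\,ds\,dt$$

by at most $C\int_0^{CT}\delta_2\,dt$. The error tends to zero by (18), and the scalar tends to $\sigma^2\int ff'$.

(ii) *Interchange of neighbours in case (a).* Since $M_1$ commutes with $\mathcal N_1$, Eq. (13) gives

$$\|[Z_1(f),Z_2(f')]\|_2\le CTe^{CT}n^{-1/2}\to0,$$

because $T=o(\log n)$. We can thus bring the members of every pair together and apply (i). This proves case (a).

(iii) *Suppression of crossings in case (b).* Repeated use of (i) evaluates every non-crossing pairing. It reduces every other pairing to a nonempty one with no neighbouring pair. In such a pairing choose $\{a<b\}$ with $b-a$ minimal. The partner of $a+1$ lies outside $[a,b]$. Calling the two particles 1 and 2, we can write the term as

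$$\tau\big(Z_1(f)Z_2(f')\,x\,Z_1(f'')\,x'\big).$$

Here $x$ avoids $\{1\}$ and $\{2\}$, while $x'$ avoids $\{1\}$. Both have bounded norms.

By (6), the part between the two factors $M_1$ enters only through its image under $Q_1$. By (14), we may therefore replace $Z_1(f)Z_2(f')$ by the vector

$$\Xi=\iint f^T(s)f'^T(t)\ u_s^*M_1\,(\Pi u_{s-t})\,M_2u_t\,ds\,dt .$$

The term is at most $C\|\Xi\|_2$. Both factors $M$ in $\Xi$ act as creation operators. Apply (10) to the integral over $s$, and its mirror image to the integral over $t$. This gives

$$\|\Xi\|_2^2\le\kappa^2\iint|f^T(s)|^2|f'^T(t)|^2\,q(s-t)\,ds\,dt\le\frac CT\int_0^{CT}q(t)\,dt .$$

The right side tends to zero by (16), since $T/\log n\to\infty$. ∎

## 7. Spectrum of the matrix of amplitudes

We now prove Theorem 1. The link with Toeplitz matrices is that they can be represented as white noise compressed to a frequency band [21]. The energy window performs this compression.

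Let $P_E=\mathbf 1_{[E,E+\Delta]}(H)$, $\xi=\hat M/\sqrt{n\Delta}$, and $\mu_k=(\sigma^2/2\pi)^{k/2}\int x^kd\gamma$. At finite $m$, the left end $E$ of the random window has conditional density $\operatorname{tr}P_E/\Delta$. Up to a constant factor, the expectation in Theorem 1 is therefore

$$\mathbb E\,\frac1\Delta\int\big|\operatorname{tr}\big((\xi P_E)^k\big)-\mu_k\operatorname{tr}P_E\big|\,dE .$$

Lemma 1 applies for almost every $E$. By Hölder's inequality, the expected integrand is at most $C_n(\mathbb E\operatorname{tr}P_E)^{1/2}\le C_n(1+|E|)^{-2}$. So we may let $m\to\infty$ under the integral. It remains to show that

$$\frac1\Delta\int\big|\tau\big((\xi P_E)^k\big)-\mu_k\tau(P_E)\big|\,dE\to0. \tag{23}$$

Both terms vanish for odd $k$, so let $k\ge2$ be even.

First we smooth the window. Suppose $|\chi^a|\le1$ and $\|\chi^a\|_1\le2$ for $a=1,\dots,k$. We claim that

$$\frac1\Delta\int|\tau(\xi\chi_E^1\cdots\xi\chi_E^k)|\,dE\le C_k\min_a\|\chi^a\|_1^{1/2}. \tag{24}$$

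Expand each $\xi$ over the particles, leaving at most $C_kn^{k/2}$ nonzero terms. Split each $\chi^a$ into two factors of modulus $|\chi^a|^{1/2}$. Every term becomes the trace of a product of $k$ operators of the form $\beta_EM_i\alpha_E$. By (5) and (9),

$$\|\beta_EM_i\alpha_E\|\le C\sqrt\Delta,\qquad\int\|\beta_EM_i\alpha_E\|_2^2\,dE\le C\Delta^2\|\alpha\|_{L^2}^2\|\beta\|_{L^2}^2 .$$

Use the second bound for two factors, one of which contains the smallest function. Use the first bound for the others. This proves (24).

Let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with a nonnegative approximate identity whose Fourier transform lies in $C_c^\infty$. Then $0\le\chi\le1$, $\int\chi=1$, and $\chi(x)=\int\hat\chi(s)e^{isx}ds$ with $\hat\chi\in C_c^\infty$. By (24), replacing $P_E$ by $\chi_E$ in the first term of (23) costs at most $C_k\|\chi-\mathbf 1_{[0,1]}\|_1^{1/2}$, uniformly in $n$.

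Choose $\beta\in C_c^\infty$ with $\int\beta=1$, and put

$$\Psi(s)=\beta(s_1)\prod_{a<k}\hat\chi(s_{a+1}-s_a).$$

Insert the Fourier representation of the first $k-1$ factors $\chi_E$, and use the invariance of $\tau$ under time translations. For every measurable $\zeta$ with $|\zeta|\le1$,

$$\frac1\Delta\int\zeta(E)\,\tau\big((\xi\chi_E)^k\big)\,dE=\int dx\,\chi(x)\int ds\,\Psi(s)\,e^{ix(s_k-s_1)}\,\tau\big(\xi(s_1)\cdots\xi(s_k)\,\zeta(H-\Delta x)\big).$$

The function $\Psi$ is smooth and has compact support. A Fourier series, multiplied by cutoffs, writes it as an absolutely convergent sum of products of one-variable functions. Theorem 3 applies to each product, and its uniform bound justifies the summation and the integration over $x$.

In the limit, each pair contributes $\sigma^2\delta(s_b-s_a)$. Write this as $(\sigma^2/2\pi)\int e^{i\omega_{ab}(s_b-s_a)}d\omega_{ab}$. Uniformly in $\zeta$, the last display then equals $\Delta^{-1}\int\zeta(E)\tau(\phi_E)\,dE+o(1)$, where

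$$\phi(x)=\Big(\frac{\sigma^2}{2\pi}\Big)^{k/2}\sum_\varpi\int\prod_{l=1}^k\chi\Big(x+\sum_{\{a,b\}\in\varpi,\ a\le l<b}\omega_{ab}\Big)\,d\omega .$$

The pairings are those of Theorem 3. Apply Lemma 8 to $\phi-(\int\phi)\mathbf 1_{[0,1]}$, and take the supremum over $\zeta$. We obtain

$$\frac1\Delta\int\Big|\tau\big((\xi\chi_E)^k\big)-\tau(P_E)\int\phi\,\Big|\,dE\to0 .$$

Finally let $\chi\to\mathbf 1_{[0,1]}$. In each term of $\int\phi$, take as variables $x$ and the arguments of $\chi$ at the left members of the pairs. This change of variables has unit Jacobian. The corresponding factors converge in $L^1$. The other factors are bounded by one and converge almost everywhere. Each integral therefore tends to the volume (3), and $\int\phi\to\mu_k$. This proves (23) and Theorem 1. ∎

## 8. Conclusions

In the dilute TBRIM with a random one-body transition operator, the amplitudes in a typical window remain correlated far below the single-particle energy scale. The correlations appear in closed loops of four or more amplitudes, so the pair tests of [1] do not detect them. For $1/\log n\ll\Delta\ll1$ they give each crossing pairing its full Toeplitz weight. For $n^{-c}\le\Delta\ll1/\log n$ scrambling removes these terms, and the semicircle emerges.

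The scrambling time was obtained from the identity (15). It allows a classical entropy argument to be applied to a time-independent quantum Hamiltonian at any nonzero coupling.

We have not treated a fixed filling fraction $n/m$, windows near the edge of the spectrum, prescribed transition operators, or windows narrower than $n^{-c}$. The form of the crossover at $\Delta$ of order $1/\log n$ also remains open.
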